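\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathfrak{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Otil}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\hat}{\widehat}
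\renewcommand{\paragraph}[1]{\vspace{2pt}\noindent\textbf{#1}}

\title{Contextual Regret for Embedding Model Routing:\\ Recommended Items Remove the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dai, Golrezaei, and Jaillet (2026) model embedding model routing as a contextual linear bandit with low-rank softmax experts, $d_q$-dimensional queries, and $d_a$-dimensional items. Against the best query-dependent routing, their regret bound is $\Otil(\sqrt{d_ad_qT})$ and requires known experts, so they turn to a linearized surrogate. We determine the true regret. For any fixed number of models, its minimax value is $\min\{\sqrt{d_qT},T^{3/4}\}$ up to a factor $\bigO(\sqrt{\log T})$. This rate does not depend on the rank of the experts, the item dimension, or the number of items. We attain it in polynomial time, with unknown experts and adaptive queries, by an algorithm called Pairwise Score Routing (PSR). PSR learns from the \emph{identity} of the recommended item, and we prove that this is necessary. When $d_a=d_q=d$, a router that sees only rewards suffers $\Omega(d\sqrt T)$ regret at long horizons, even if the rank is an arbitrarily small power of $d$. Under the noisy $k$-XOR conjecture, no such router attains $\mathrm{poly}(d)\,T^{2/3-\alpha}$ regret in polynomial time for any $\alpha>0$, even at rank one.
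\end{abstract}

\section{Introduction}

A retrieval system that owns several embedding models must decide, query by query, which one to call. The choice matters because one small embedding space cannot serve all queries \citep{weller}, and practical routers make it heuristically \citep{lee}. \citet{dgj} gave the problem an online formulation. An adversary presents a query, the router calls one of $M$ models, that model samples an item from a low-rank softmax distribution, and the router observes the item and a noisy bilinear reward.

The natural goal is small \emph{contextual regret}, which compares the router with the best model for each query. \citet{dgj} regard this benchmark as desirable but intractable. Their bounds grow linearly in $d$ when $d_a=d_q=d$, which they call the curse of dimensionality. These bounds also either assume known models or carry an approximation error linear in $T$. They therefore design Hypentropy Policy Gradient (HPG), whose guarantee concerns a linearization of the regret against log-quadratic policies. The original question remains: \textbf{\textit{Can an efficient router compete with the best model for every query, and at what statistical price?}} We answer it through three contributions.

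\paragraph{Minimax Rate (Theorems~\ref{thm:lower} and~\ref{thm:main}).}
We give a polynomial-time router with contextual regret
\[
\bigO\Bigl(\min\bigl\{M\sqrt{d_qT\log T},\ (MT)^{3/4}\bigr\}\Bigr),
\]
plus $\bigO(\epsilon\sqrt M\,T)$ under misspecification $\epsilon$. The queries may be adaptive, the models are unknown, and the softmax is treated exactly. For $\epsilon=0$, a lower bound with rank-one models matches up to $\bigO(\sqrt{M\log T})$. Thus full-rank models in any item dimension are, up to this factor, no harder to route than rank-one models over two items.

\paragraph{Feedback Model (Section~\ref{sec:feedback}).}
HPG, like any router that treats the models as black-box arms, discards the recommended item and keeps only its reward. We show that the curse of dimensionality is unavoidable for all such \emph{item-blind} routers, even at rank $d^{0.01}$ (Theorem~\ref{thm:stat}). At rank one they face a computational barrier instead (Theorem~\ref{thm:comp}).

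\paragraph{Algorithm (Section~\ref{sec:psr}).}
Our main technical result may be of separate interest. A softmax model has $d_ad_q$ parameters, yet its mean recommendation can be predicted online with cumulative squared error $\bigO(d_q\log T)$. We replace the likelihood gradient by a score that contrasts the observed item with a uniformly random one. An operator inequality shows that this score always points toward the truth, in a norm of bounded trace (Lemma~\ref{lem:score}).

\subsection{Related Literature}

\paragraph{Model Routing.}
The closest work is \citet{dgj}, whose model and regularity conditions we adopt. Table~\ref{tab} lists their bounds, which are the best we know of for contextual regret in this model.

\paragraph{Contextual and Low-Rank Bandits.}
We convert predictions into decisions by inverse gap weighting \citep{abelong,squarecb}. The rates $\sqrt{dT}$ and $T^{3/4}$ are classical for linear rewards \citep{abelong,chu}, and Theorem~\ref{thm:lower} embeds the classical hard instances. \citet{jin} studies minimax rates for linear rewards under adaptive action sets. Guarantees for low-rank bandits \citep{jun,lu,jedra} grow with the rank and with both dimensions. Those for multinomial logistic bandits \citep{amani,zhang} grow with the number of outcomes.

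\paragraph{Stochastic Experts.}
When the experts' distributions are known, an action sampled by one expert can be reweighted to evaluate the others \citep{sen,papini,eldowa}. Our reward estimator uses this idea. Here the distributions are unknown, and the best expert changes with an adversarial query.

\paragraph{Estimating Softmax Models.}
Our score is related to conditional noise-contrastive estimation \citep{ceylan} and interaction screening \citep{vuffray}, and our norm is a linearized maximum mean discrepancy \citep{gretton}. The update follows Online Newton Step \citep{ons} and GLMtron \citep{glmtron}. The analysis uses the kernel of \citet{drury} and \citet{arveson} and the inequality of \citet{vn}. To our knowledge, the monotonicity in Lemma~\ref{lem:score} and the resulting $d_a$-free bound are new.

\paragraph{Computational Lower Bounds.}
Oscillating link functions are known to make single-index models hard to learn \citep{song}. We show that a softmax expert can implement such a link. The conversion of noisy bits into reward streams is a rejection kernel in the sense of \citet{bbh}.

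\section{Setup: Contextual Bandits with Softmax Experts}

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$ and let $\B$ be the Euclidean unit ball of $\R^{d_a}$. Vectors carry the Euclidean (or Hilbert) norm $\|\cdot\|$. Linear maps carry the operator norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$. For $H\succeq0$, put $\|v\|_H^2=v^\tp Hv$. Constants in $\bigO$ and $\Omega$ are absolute unless stated otherwise, and a tilde hides logarithmic factors.

\subsection{Rewards and Experts}

There is a finite item set $\mA\subseteq\B$, and queries lie in the unit ball of $\R^{d_q}$. The mean reward and the recommendation distribution of model $m\in[M]$ are
\[
r(q,a)=a^\tp\Psi^*q+\nu(q,a),\qquad
\xi_m(a\mid q)\propto\exp\bigl(a^\tp\Psi_mq+\mu_m(q,a)\bigr).
\]
The kernels $\Psi^*,\Psi_m\in\R^{d_a\times d_q}$ and the functions $\nu,\mu_m$ are fixed and unknown.

\paragraph{Regularity.}
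Following \citet{dgj}, we assume $\|\Psi^*\|_2\le1$, $\|\Psi_m\|_2\le\rho\le1$, and $|\nu|,|\mu_m|\le\epsilon<1$. Let $s$ be an upper bound on the ranks of the $\Psi_m$. Our upper bounds place no restriction on $s$.

Let $\E_0$ denote expectation over independent uniform items. For $z\in\B$, define
\[
Z(z):=\E_0\bigl[e^{\ip za}\bigr]\in[e^{-1},e],\qquad p_z(a):=\frac{e^{\ip za}}{|\mA|\,Z(z)}.
\]
The ratio of $\xi_m(\cdot\mid q)$ to $p_{\Psi_mq}$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$, so
\begin{equation}\label{eq:tv}
\sum_{a\in\mA}\bigl|\xi_m(a\mid q)-p_{\Psi_mq}(a)\bigr|\le e^{2\epsilon}-1\le7\epsilon.
\end{equation}

\subsection{Interaction Protocol and Contextual Regret}

The router knows $\mA$, $M$, and $T\ge2$. In round $t\in[T]$:
\begin{enumerate}
\item an adversary, who may use the whole history, reveals a query $q_t$;
\item the router selects a model $m_t$;
\item the router observes an item $a_t\sim\xi_{m_t}(\cdot\mid q_t)$ and a reward $r_t=r(q_t,a_t)+\eta_t$.
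\end{enumerate}
Given everything up to and including $a_t$, the noise $\eta_t$ has mean zero and is $1$-sub-Gaussian. With $R_m(q):=\E_{a\sim\xi_m(\cdot\mid q)}[r(q,a)]$, the contextual regret is
\[
\mR_T:=\E\Bigl[\sum_{t=1}^T\Bigl(\max_{m\in[M]}R_m(q_t)-R_{m_t}(q_t)\Bigr)\Bigr].
\]
It bounds the exact policy regret against every class of routing policies.

A router is \emph{item-blind} if $m_t$ depends on the interaction only through $(q_\tau,m_\tau,r_\tau)_{\tau<t}$ and $q_t$. It may still know $\mA$ and the form of the model. HPG is item-blind.

\section{Feedback Model: The Cost of Ignoring the Item}\label{sec:feedback}

\begin{table}[t]
\centering\small
\caption{Guarantees for fixed $M$ and $\epsilon=0$, omitting logarithmic factors}\label{tab}
\vspace{4pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}\hline
\textbf{Router} & \textbf{Regret} & \textbf{Comments}\\\hline
Linear bandit \citep{dgj} & $\sqrt{d_ad_qT}$ & known model kernels\\
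Lifted features \citep{dgj} & $d_q\sqrt T+\rho^2T$ & item-blind\\
HPG \citep{dgj} & $s\sqrt T$ & linearized regret only\\\hline
Item-blind (Theorem~\ref{thm:stat}) & $\Omega(\min\{T^{3/4},d^{1/6}T^{2/3},d\sqrt T\})$ & $d_a=d_q=d$, $s\ge d^{c}$\\
Efficient item-blind (Theorem~\ref{thm:comp}) & not $\mathrm{poly}(d_q)\,T^{2/3-\alpha}$ & $s=1$, conditional\\\hline
Any router (Theorem~\ref{thm:lower}) & $\Omega(\min\{\sqrt{d_qT},T^{3/4}\})$ & $s=1$\\
\textbf{PSR (Theorem~\ref{thm:main})} & $\min\{\sqrt{d_qT},T^{3/4}\}$ & any $s$, polynomial time\\\hline
\end{tabular}
\end{table}

We first record what no router can beat. All instances in this section have $\epsilon=0$ and a query sequence fixed in advance. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[General Lower Bound]\label{thm:lower}
Let $d_q\ge2$ and $T\ge M\ge2$. For every router there is an instance with $s=d_a=1$ on which
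\[
\mR_T=\Omega\bigl(\min\{\sqrt{Md_qT},\ M^{1/4}T^{3/4}\}\bigr).
\]
If the model kernels are revealed to the router, the bound $\Omega(\min\{\sqrt{d_qT},T^{3/4}\})$ still holds.
\end{theorem}

Section~\ref{sec:psr} matches this rate for fixed $M$. Item-blind routers fall short of it for two separate reasons.

\paragraph{Softmax Curvature Destroys Low Rank.}
\citet[Proposition 1]{dgj} expand $R_m$ to first order in $\Psi_m$ and obtain a quadratic form of rank at most $2s$. The term of order $j$, however, can move the mean recommendation in $\binom sj$ independent directions. A router that sees only rewards has to learn them one at a time.

\begin{theorem}[Statistical Cost]\label{thm:stat}
Fix $c\in(0,1]$. Let $M=2$, let $d_a=d_q=d$ be sufficiently large, and let $s\ge d^c$. For every $T$ and every item-blind router, there is an instance on which
\[
\mR_T=\Omega\bigl(\min\{T^{3/4},\ d^{1/6}T^{2/3},\ d\sqrt T\}\bigr),
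\]
where the hidden constant depends only on $c$.
\end{theorem}

For $T\ge d^5$ the bound is $\Omega(d\sqrt T)$, whereas PSR attains $\Otil(\sqrt{dT})$. Since $c$ is arbitrary, no item-blind router has a guarantee of the form $\Otil(\mathrm{poly}(s)\sqrt{dT})$.

\paragraph{Rank-One Models Can Hide Parities.}
When $d_a=M=2$, the mean rewards are Lipschitz in $\bigO(d_q)$ parameters. Exponential weights over a net then gives an item-blind router with $\Otil(\sqrt{d_qT})$ regret \citep{squarecb}, in exponential time. To rule out an efficient version, we use a standard hardness assumption \citep{feige,alekhnovich}, which is supported by sum-of-squares lower bounds \citep{kmow}.

\begin{conjecture}[Noisy $k$-XOR]\label{conj}
Fix an odd $k\ge3$. Let $S_1,\ldots,S_n$ be independent uniform $k$-subsets of $[N]$, where $n=N^{(k-1)/2}$. In the \emph{null} case, $b_1,\ldots,b_n$ are independent uniform signs. In the \emph{planted} case, $u$ is uniform in $\{\pm1\}^N$, and $b_i$ equals $\prod_{l\in S_i}u_l$ flipped independently with probability $1/4$. Given $(S_i,b_i)_{i\le n}$, every randomized polynomial-time test distinguishes the two cases with advantage $o(1)$ as $N\to\infty$.
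\end{conjecture}

\begin{theorem}[Computational Cost]\label{thm:comp}
Assume Conjecture~\ref{conj}, and fix $C,\alpha>0$. No item-blind router running in time polynomial in $d_q$, $T$, and the bit length of its input guarantees $\mR_T\le C(d_q|\mA|)^C\,T^{2/3-\alpha}$ on all instances with $M=2$, $d_a=2$, and $s=1$.
\end{theorem}

\section{Pairwise Score Routing (PSR)}\label{sec:psr}

PSR (Algorithm~\ref{alg}) uses each recommended item twice. The item first updates an estimate of the selected model (Section~\ref{sec:score}). It then allows the observed reward to be reweighted and reused for all models (Section~\ref{sec:reward}).

\begin{algorithm}[t]
\caption{\textbf{P}airwise \textbf{S}core \textbf{R}outing (PSR)}\label{alg}
\begin{algorithmic}[1]
\Require Item set $\mA$, number of models $M$, parameters $\lambda,\gamma>0$.
\State For each $m\in[M]$, set $\hat\Psi_m=0$ and $\Lambda_m=\lambda I_{d_q}$.
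\For{$t=1,\ldots,T$}
\State Receive $q_t$. For each $m$, set $\hat z_{t,m}=\hat\Psi_mq_t$ and compute $\hat R_t(m)$. \Comment{Eq.~\eqref{eq:Rhat}}
\State Draw $m_t\sim\pi_t$, and observe $a_t$ and $r_t$. \Comment{Eq.~\eqref{eq:igw}}
\State Add $q_tq_t^\tp$ to $\Lambda_{m_t}$, and then update $\hat\Psi_{m_t}$. \Comment{Eq.~\eqref{eq:omd}}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Pairwise Score and Online Mirror Descent}\label{sec:score}

Likelihood-based online learning measures error in the Fisher norm, where each of the $d_ad_q$ parameters has a cost. Routing needs less. The covariance of the items has trace at most one, so at most $k$ orthogonal directions have variance above $1/k$, and errors in the other directions barely move the mean recommendation. One would like to discount those directions. The difficulty is that the covariance under $p_z$ changes with $z$, so a reweighted likelihood gradient need not point toward the truth.

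We construct a score that does. For an ordered pair of items $(a,a')$, put
\[
c:=\frac{a+a'}2,\qquad b:=\frac{a-a'}2,\qquad x:=(c,b)\in\R^{2d_a},
\]
so that $\|x\|\le1$. Let $\kappa:=1.1$, and let $\tilde x=(\tilde c,\tilde b)$ be formed from an independent pair of uniform items. Define
\begin{gather*}
h(a,a'):=\E_{\tilde x}\Bigl[\frac{\tilde b}{1-\ip x{\tilde x}/\kappa^2}\Bigr]\in\R^{d_a},\qquad
H:=\E_0\bigl[h(a,a')\,b^\tp\bigr],\\
g(\hat z,a):=\frac1{|\mA|}\sum_{a'\in\mA}e^{-\ip{\hat z}{a-a'}/2}\,h(a,a').
\end{gather*}
We call $g$ the \emph{pairwise score}. All three objects are determined by $\mA$. Also let $\varphi(a):=(a^{\otimes j}/\sqrt{j!})_{j\ge0}$, a Hilbert-space feature map with $\ip{\varphi(z)}{\varphi(a)}=e^{\ip za}$.

\begin{lemma}[Pairwise Score]\label{lem:score}
The matrix $H$ is symmetric and positive semi-definite, with $\tr H\le6$. For all $z,\hat z\in\B$:
\begin{enumerate}
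\item[(a)] $|\ip{g(\hat z,a)}v|\le7\|v\|_H$ for every $a\in\mA$ and $v\in\R^{d_a}$.
\item[(b)] $\E_{a\sim p_z}\ip{g(\hat z,a)}{z-\hat z}\ge\frac1{200}\|z-\hat z\|_H^2$.
\item[(c)] For $\theta,w\in\B$, the function $F(a)=\ip\theta a\,e^{\ip wa}\varphi(a)$ satisfies $\|\E_{p_z}F-\E_{p_{\hat z}}F\|\le1600\,\|z-\hat z\|_H$.
\end{enumerate}
\end{lemma}

Part (a) says that the score has constant size in the dual norm, whatever $d_a$ is. Part (b) says that it makes progress from any starting point. Part (c) says that the $H$-norm controls the averages needed for routing. In particular, taking $w=0$ and the coordinate $j=0$ of $\varphi$ gives
\begin{equation}\label{eq:mean}
\bigl\|\E_{p_z}[a]-\E_{p_{\hat z}}[a]\bigr\|\le1600\,\|z-\hat z\|_H.
\end{equation}

For a $d_a\times d_q$ matrix $Y$, write $\|Y\|_{H,\Lambda}^2:=\tr(Y^\tp HY\Lambda)$. PSR updates the selected model $m=m_t$ by the mirror descent step
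\begin{equation}\label{eq:omd}
\hat\Psi_m\ \leftarrow\ \argmin_{\|\Psi\|_2\le1}\Bigl\{\tfrac12\|\Psi-\hat\Psi_m\|_{H,\Lambda_m}^2-200\,\ip{g(\hat z_{t,m},a_t)}{\Psi q_t}\Bigr\},
\end{equation}
with ties broken arbitrarily. Define the error $\delta_{t,m}:=\Psi_mq_t-\hat z_{t,m}$ and the quantity
\begin{equation}\label{eq:E}
\mE:=\min\bigl\{Md_q\log T,\ \sqrt{MT}\bigr\}.
\end{equation}
The \emph{default} choice of $\lambda$ is $1$ if the first term attains this minimum, and $\sqrt{T/M}$ otherwise.

\begin{proposition}[Model Estimation]\label{prop:model}
With the default $\lambda$, we have $\E\sum_{t=1}^T\|\delta_{t,m_t}\|_H^2=\bigO(\mE+\epsilon^2T)$.
\end{proposition}

\subsection{Reward Estimation and Contextual Regret Bound}\label{sec:reward}

PSR never estimates $\Psi^*$. It applies ridge regression weights across queries and importance weights across items. With $V_t:=\lambda I+\sum_{\tau\le t}q_\tau q_\tau^\tp$, it predicts
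\begin{equation}\label{eq:Rhat}
\hat R_t(m):=\sum_{\tau<t}\bigl(q_t^\tp V_t^{-1}q_\tau\bigr)\,\frac{p_{\hat z_{t,m}}(a_\tau)}{p_{\hat z_{\tau,m_\tau}}(a_\tau)}\,r_\tau.
\end{equation}

\begin{proposition}[Reward Estimation]\label{prop:reward}
For any $\lambda>0$, there are random variables $D_t\ge0$ such that $|\hat R_t(m)-R_m(q_t)|=\bigO(D_t+\|\delta_{t,m}\|_H+\epsilon)$ for all $t$ and $m$, and
\[
\E\sum_{t=1}^TD_t^2=\bigO\Bigl(\lambda+\min\Bigl\{d_q\log\Bigl(1+\frac T\lambda\Bigr),\frac T\lambda\Bigr\}+\epsilon^2T+\E\sum_{t=1}^T\|\delta_{t,m_t}\|_H^2\Bigr).
\]
\end{proposition}

Finally, let $m_t^\circ$ maximize $\hat R_t$. PSR samples by inverse gap weighting:
\begin{equation}\label{eq:igw}
\pi_t(m):=\frac1{M+\gamma\bigl(\hat R_t(m_t^\circ)-\hat R_t(m)\bigr)}\quad\text{for }m\ne m_t^\circ,
\end{equation}
with the remaining probability placed on $m_t^\circ$.

\begin{theorem}[Regret Bound]\label{thm:main}
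With the default $\lambda$ and $\gamma=\sqrt{MT/(\mE+\epsilon^2T)}$, PSR satisfies, against every adaptive adversary,
\[
\mR_T=\bigO\Bigl(\min\bigl\{M\sqrt{d_qT\log T},\ (MT)^{3/4}\bigr\}+\epsilon\sqrt M\,T\Bigr).
\]
If the model kernels are known, fix $\hat\Psi_m=\Psi_m$ and always select $m_t^\circ$. For the better of $\lambda\in\{1,\sqrt T\}$ and every $M$, this gives $\mR_T=\bigO(\min\{\sqrt{d_qT\log T},T^{3/4}\}+\epsilon T)$.
\end{theorem}

The proofs are in Appendix~\ref{app:psr}. The tuning uses an upper bound on $\epsilon$ and nothing about $s$. For $\epsilon=0$, Theorem~\ref{thm:lower} shows that the first bound is optimal up to $\bigO(\sqrt{M\log T})$ and the second up to $\bigO(\sqrt{\log T})$. The second bound saves a factor $\sqrt{d_a}$ over \citet{dgj} under the same assumptions.

\subsection{Polynomial-Time Implementation}\label{sec:impl}

Tabulating $h$ and $H$ takes $\bigO(|\mA|^4d_a+|\mA|^2d_a^2)$ arithmetic operations, once. The score $g$ and the predictions \eqref{eq:Rhat} are explicit finite sums. The step \eqref{eq:omd} minimizes a convex quadratic over the spectral-norm ball, and a feasible point within $T^{-3}$ of the optimal value suffices (Appendix~\ref{app:model}). Hence PSR runs in time polynomial in $d_a$, $d_q$, $|\mA|$, $M$, and $T$. Infinite-dimensional spaces appear only in the analysis.

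\section{Conclusion and Future Research}

For a fixed number of embedding models, competing with the best routing costs $\widetilde\Theta(\min\{\sqrt{d_qT},T^{3/4}\})$ regret, and this is achievable in polynomial time. The gain over counting parameters comes from observing the recommended item, and low rank is not needed. Without the item, the statistical rate can be worse by a factor $\sqrt d$. Under Conjecture~\ref{conj}, efficient item-blind routers also lose the $\sqrt T$ dependence.

Three questions remain open. First, with unknown models our bounds differ by a factor $\sqrt M$. Second, Lemma~\ref{lem:score}(b) uses the condition $\rho\le1$ quantitatively, and we do not know the rate for much sharper softmax distributions. Third, PSR has large constants and costs more per round than HPG, so a practical version would need further ideas.

\appendix
\begin{center}{\LARGE Technical Appendices}\end{center}

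\section{Omitted Proofs for the Lower Bounds}\label{app:lower}

\subsection{Independent Blocks}

The next lemma is the argument of \citet{auer}, applied block by block.

\begin{lemma}\label{lem:block}
Let $M\ge2$, $n\le T$, and $B=\lfloor T/n\rfloor$, so that $nB\ge T/2$. Consider bandit problems indexed by $\sigma\in[M]^n$ whose first $nB$ rounds form $n$ consecutive blocks of length $B$. Suppose that the queries and the router's prior information do not depend on $\sigma$, and that in each block $i$:
\begin{enumerate}
\item the mean reward of model $\sigma_i$ exceeds that of every other model by $\omega$;
\item the feedback from model $m$ is drawn independently from a law $P_{i,m}^{\sigma_i}$, and some law $P_{i,m}$ satisfies $\sum_{v\in[M]}\KL(P_{i,m}\|P_{i,m}^v)\le M/(8B)$.
\end{enumerate}
Then the regret in these rounds, averaged over uniform $\sigma$, is at least $\omega nB/4$.
\end{lemma}

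\begin{proof}
Fix $i$. The history before block $i$ is independent of $\sigma_i$. Let $\mathbb P_v$ be the law of the history through block $i$ given $\sigma_i=v$. Let $\mathbb P$ be its law when block $i$ uses the laws $P_{i,m}$ instead. The chain rule gives $\sum_v\KL(\mathbb P\|\mathbb P_v)\le M/8$. Let $N_v$ count the selections of model $v$ in block $i$. By Pinsker's and Jensen's inequalities,
\[
\frac1M\sum_v\E_{\mathbb P_v}N_v\le\frac1M\sum_v\E_{\mathbb P}N_v+B\sqrt{\frac1{2M}\sum_v\KL(\mathbb P\|\mathbb P_v)}\le\frac BM+\frac B4\le\frac{3B}4.
\]
So each block contributes at least $\omega B/4$.
\end{proof}

Any leftover rounds use the query $0$ and contribute non-negative regret. When $M=2$, we identify models $1$ and $2$ with the signs $+1$ and $-1$.

\subsection{General Lower Bound (Theorem~\ref{thm:lower})}

\begin{proof}
Let $\mA=\{\pm1\}$, and let $e_0,\ldots,e_n$ be orthonormal in $\R^{d_q}$. Block $i$ repeats the query $(e_0+e_i)/\sqrt2$.

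\emph{Unknown models.} Take $n=\min\{d_q-1,\lfloor\sqrt{T/M}\rfloor\}$, $\Delta^2=Mn/(2T)$, and no reward noise. Set
\[
\Psi^*=e_0^\tp,\qquad\Psi_m=\Delta\sum_{i:\,\sigma_i=m}e_i^\tp.
\]
Then $\|\Psi_m\|_2^2\le n\Delta^2\le1$. The reward is $a_t/\sqrt2$, so the item carries all the feedback. In block $i$, the item has mean $\tanh(\Delta/\sqrt2)$ under model $\sigma_i$ and is a fair sign under the others. Hence $\omega\ge\Delta/4$. With a fair sign as the reference law, the sum of divergences is $\log\cosh(\Delta/\sqrt2)\le\Delta^2/4\le M/(8B)$. Lemma~\ref{lem:block} gives regret $\Omega(\Delta T)=\Omega(\sqrt{MnT})$.

\emph{Known models.} It suffices to treat $M=2$, since further models can be duplicates. Take $n=\min\{d_q-1,\lfloor\sqrt T\rfloor\}$, $\Delta^2=n/(2T)$, and standard Gaussian noise. Set $\Psi_1=-\Psi_2=e_0^\tp$ and $\Psi^*=\Delta\sum_i\sigma_ie_i^\tp$, which has norm at most one. Then $\omega=\sqrt2\tanh(1/\sqrt2)\,\Delta$. Take as reference the feedback law under $\Psi^*=0$. The sum of divergences is $\Delta^2/2\le2/(8B)$, so the regret is $\Omega(\sqrt{nT})$.
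\end{proof}

\subsection{Statistical Cost of Ignoring the Item (Theorem~\ref{thm:stat})}

In this proof and the next, $r_t\in\{\pm1\}$ has conditional mean $r(q_t,a_t)$. The noise then lies in an interval of length two, so it is $1$-sub-Gaussian. An item-blind router simply sees a sign with mean $R_{m_t}(q_t)$.

\begin{proof}
Fix an odd $j>1/c$, and put
\[
s'=\min\{s,\lfloor d/2\rfloor\},\qquad n=\min\{\lfloor d/2\rfloor,\lfloor\sqrt T\rfloor\},\qquad k=\min\{n,\lfloor(T/n^2)^{1/3}\rfloor\}.
\]
Then $1\le k\le n$ and $kn\le k^3n^2\le T$. For large $d$ we also have $\binom{s'}j\ge d\ge k$. Choose distinct $j$-subsets $S_1,\ldots,S_k$ of $[s']$, and let $x_i=\mathbf 1_{S_i}/\sqrt j\in\R^{s'}$.

\emph{A well-conditioned matrix.} Define $G_{li}=\sinh(\ip{x_l}{x_i}/2)$. Each matrix $(\ip{x_l}{x_i}^p)_{l,i}$ is the Gram matrix of the tensors $x_i^{\otimes p}$, hence positive semi-definite. For $p=j$, keep only the tensor coordinates whose $j$ indices are distinct. The restricted tensors have disjoint supports and squared norm $j!/j^j$. The Taylor series of $\sinh$ therefore gives
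\[
G\succeq\frac{2^{-j}}{j!}\cdot\frac{j!}{j^j}\,I=(2j)^{-j}I.
\]
Let $D$ be diagonal with $D_{ll}=\sum_i\cosh(\ip{x_l}{x_i}/2)\le2k$.

\emph{The instances.} The items are $\pm(x_i,e_i)/\sqrt2$ for $i\in[k]$. The queries are $q_{l,v}=(x_l,e_v)/\sqrt2$ for $(l,v)\in[k]\times[n]$, with one block per query. Both are padded with zeros to dimension $d$. For $\sigma\in\{\pm1\}^{k\times n}$, set
\[
\Psi_1=-\Psi_2=\diag(I_{s'},0),\qquad\Psi^*=\diag(0_{s'\times s'},\Gamma),\qquad\Gamma=2\Delta\,G^{-1}D\sigma,
\]
where $\Delta=c_j\sqrt{kn/T}$ for a small constant $c_j\le1/4$. Summing over the $2k$ items gives
\[
R_1(q_{l,v})=\frac{(G\Gamma)_{lv}}{2D_{ll}}=\Delta\sigma_{lv},\qquad R_2(q_{l,v})=-\Delta\sigma_{lv}.
\]
There is an absolute constant $C_0$ such that a uniform sign matrix with $k\le n$ has $\|\sigma\|_2\le C_0\sqrt n$ with probability at least $7/8$ \citep[Theorem 4.4.5]{vershynin}. For such $\sigma$,
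\[
\|\Psi^*\|_2\le4C_0(2j)^j\,k\sqrt n\,\Delta=4C_0(2j)^jc_j\sqrt{k^3n^2/T}\le1
\]
once $c_j$ is small enough. These $\sigma$ therefore define valid instances.

\emph{The regret.} The two-armed problem with sign rewards of means $\pm\Delta\sigma_{lv}$ is well defined for every $\sigma$, valid or not. It has $kn$ blocks of length $B=\lfloor T/(kn)\rfloor$ and gap $\omega=2\Delta$. With a fair sign as reference, the sum of divergences is $-\log(1-\Delta^2)\le2\Delta^2\le2/(8B)$. By Lemma~\ref{lem:block}, the average regret is at least $\omega knB/4$. Invalid $\sigma$ contribute at most $\omega knB/8$ to this average. So some valid instance has regret $\Omega(\Delta T)=\Omega(\sqrt{knT})$.

If $n=\lfloor\sqrt T\rfloor$, this is $\Omega(T^{3/4})$. Otherwise $n=\Theta(d)$ and $k=\Omega(\min\{d,(T/d^2)^{1/3}\})$, which gives $\Omega(\min\{d\sqrt T,d^{1/6}T^{2/3}\})$.
\end{proof}

\subsection{Computational Cost of Ignoring the Item (Theorem~\ref{thm:comp})}

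\begin{proof}
Suppose such a router exists. Fix an odd $k\ge3$ with $\alpha(3k-1)/2>C+1/6$, and let $N\to\infty$. Constants below may depend on $k$.

\emph{Step 1: a rank-one model that computes a parity.} Let $d_q=N+1$. For a $k$-subset $S$ of $[N]$, use the query $q_S=(1,\mathbf 1_S/\sqrt k)/\sqrt2$. The items are $a_i=(i/(2k),f_i)$ for $i=0,\ldots,k$, with $f_i$ chosen below. For $u\in\{\pm1\}^N$, set
\[
\Psi^*=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
\Psi_1=-\Psi_2=\begin{pmatrix}0&u^\tp/\sqrt N\\0&0\end{pmatrix},
\]
where the column blocks have widths $1$ and $N$. Put $w=\sum_{l\in S}u_l\in\{-k,-k+2,\ldots,k\}$ and $\beta=1/(2k\sqrt{2kN})$. Then
\[
R_1(q_S)=\frac1{\sqrt2}\cdot\frac{\sum_if_i\,e^{i\beta w}}{\sum_ie^{i\beta w}},
\]
and $R_2(q_S)$ is the same expression at $-w$.

The parity $\prod_{l\in S}u_l$ equals $\chi(w):=(-1)^{(k-w)/2}$, and $\chi(-w)=-\chi(w)$ because $k$ is odd. Let $\sum_if_iy^i$ be the polynomial of degree at most $k$ that takes the value $\sqrt2\,\Delta\chi(w)\sum_iy^i$ at each of the $k+1$ nodes $y=e^{\beta w}$. These nodes lie in $[1/2,2]$ and are at least $\beta$ apart. Lagrange's formula thus gives $|f_i|=\bigO(\Delta\beta^{-k})$. Taking $\Delta=c_kN^{-k/2}$ with $c_k$ small ensures $|f_i|\le1/2$, so the instance is valid. The item set does not depend on $u$, and
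\[
R_1(q_S)=-R_2(q_S)=\Delta\prod_{l\in S}u_l.
\]
Rounding items and queries toward zero to $N$ bits changes these means by $2^{-\Omega(N)}$. This is absorbed in the $o(1)$ terms below.

Let $n=N^{(k-1)/2}$, $B=\lfloor(\Delta\log N)^{-2}\rfloor$, and $T=nB$. Block $i$ repeats $q_{S_i}$ for $B$ rounds. Write $\chi_i=\prod_{l\in S_i}u_l$, let $i(t)$ be the block containing $t$, and let $y_t\in\{\pm1\}$ be the selected model. The rewards have the law of $r_t=y_t\zeta_t$, where the $\zeta_t$ are independent signs with mean $\Delta\chi_{i(t)}$. The regret is $\Delta\sum_t\E[1-\chi_{i(t)}y_t]$.

We have $T=\widetilde\Theta(N^{(3k-1)/2})$ and $\Delta T=\widetilde\Theta(N^{-1/6}T^{2/3})$. By the choice of $k$, the assumed regret bound is $o(\Delta T)$. Hence, for every $u$ and $S_1,\ldots,S_n$,
\begin{equation}\label{eq:corr}
\frac1T\sum_t\E[\chi_{i(t)}y_t]=1-o(1).
\end{equation}

\emph{Step 2: simulating a block from one noisy bit.} Let $P_\pm$ be the law of $B$ independent signs with mean $\pm\Delta$, and let $P=(P_++P_-)/2$. Then $P_\pm=(1\pm\ell)P$, where
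\[
\ell(\zeta)=\tanh\Bigl(\operatorname{artanh}(\Delta)\sum_{t=1}^B\zeta_t\Bigr),\qquad|\ell(\zeta)|\le2\Delta\Bigl|\sum_{t=1}^B\zeta_t\Bigr|.
\]
Since $B\Delta^2\le1/\log^2N$, we have $\E_P|\ell|=\bigO(1/\log N)$. Hoeffding's inequality gives $P(|\ell|>1/2)\le2\exp(-\log^2N/128)$ for large $N$.

Let $\bar\ell$ be $\ell$ clipped to $[-1/2,1/2]$. Given a sign $b$, draw $\zeta\sim P$. Output $\zeta$ with probability $1/2+b\bar\ell(\zeta)$, and output $-\zeta$ otherwise. Since $P$ is even and $\bar\ell$ is odd, the output has law $(1+2b\bar\ell)P$.

Given a sample $(S_i,b_i)_{i\le n}$, generate the signs of block $i$ from $b_i$ in this way, and run the router on the rewards $y_t\zeta_t$. No items are needed, because the router is item-blind. In the planted case, condition on $u$ and all the sets. Then $\E b_i=\chi_i/2$, so the blocks are independent with laws $(1+\chi_i\bar\ell)P$. Their joint law is within total variation distance $nP(|\ell|>1/2)=o(1)$ of the true one. Thus \eqref{eq:corr} also holds in the simulation.

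\emph{Step 3: the test.} Draw $t$ uniformly from $[T]$, and answer ``planted'' if $y_t=b_{i(t)}$. To analyze the test, fix $t$ in block $i$. Condition on $u$, the sets, the router's random tape, and the signs of earlier blocks. Now $y_t$ is a function of the signs of block $i$, and
\[
\E[b_iy_t]=\E[b_i]\,\E_P[y_t]+2\E_P[\bar\ell y_t]=\E[b_i]\,\E[y_t]+\bigO(1/\log N).
\]
In the null case $\E[b_i]=0$, so the test accepts with probability $1/2+o(1)$. In the planted case $\E[b_i]=\chi_i/2$, so by \eqref{eq:corr} it accepts with probability $3/4-o(1)$. The test runs in time $\mathrm{poly}(N)$, contradicting Conjecture~\ref{conj}.
\end{proof}

\section{Omitted Proofs for Pairwise Score Routing}\label{app:psr}

\subsection{Tensor Features and an Operator Inequality}

Let $\mF=\bigoplus_{j\ge0}(\R^{2d_a})^{\otimes j}$ be the Hilbert direct sum of the tensor powers. For $\|x\|\le1$, define $\phi(x)=(\kappa^{-j}x^{\otimes j})_{j\ge0}\in\mF$. Then
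\begin{equation}\label{eq:phi}
\ip{\phi(x)}{\phi(\tilde x)}=\frac1{1-\ip x{\tilde x}/\kappa^2},\qquad\|\phi(x)\|^2\le\frac{121}{21}<6.
\end{equation}
For $v\in\R^{2d_a}$, let $L_v$ be the operator on $\mF$ that vanishes in degree zero and maps $y_1\otimes y_2\otimes\cdots\otimes y_j$ to $\kappa\ip v{y_1}\,y_2\otimes\cdots\otimes y_j$. Directly from the definition,
\begin{equation}\label{eq:L}
L_v\phi(x)=\ip vx\,\phi(x),\qquad\|L_v\|_2\le\kappa\|v\|.
\end{equation}
If $u,w$ are orthonormal, Bessel's inequality in the first tensor factor gives
\begin{equation}\label{eq:bessel}
\|L_uf\|^2+\|L_wf\|^2\le\kappa^2\|f\|^2\qquad\text{for all }f\in\mF.
\end{equation}
By \eqref{eq:L}, multiplying $\phi(x)$ by a linear function of $x$ amounts to applying one bounded operator that does not depend on $x$. We combine this with a standard form of von Neumann's inequality.

\begin{lemma}\label{lem:vn}
If $X$ is an operator on a real Hilbert space with $\|X\|_2<r<\pi/2$, then $\ip{e^Xf}f\ge e^{-r}\cos(r)\|f\|^2$ for all $f$.
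\end{lemma}

\begin{proof}
Complexify the space. For $\theta\in[0,2\pi]$, put $Y=e^{-i\theta}X/r$ and
\[
Q_\theta=(I-Y)^{-1}+(I-Y^*)^{-1}-I=(I-Y)^{-1}(I-YY^*)(I-Y^*)^{-1}\succeq0.
\]
Expanding the geometric series gives $\frac1{2\pi}\int_0^{2\pi}(re^{i\theta})^nQ_\theta\,d\theta=X^n$ for all $n\ge0$. Therefore
\[
\ip{e^Xf}f=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\bigl(\exp(re^{i\theta})\bigr)\,\ip{Q_\theta f}f\,d\theta.
\]
The first factor equals $e^{r\cos\theta}\cos(r\sin\theta)\ge e^{-r}\cos r$. The second is non-negative and has average $\|f\|^2$.
\end{proof}

\subsection{Pairwise Score (Lemma~\ref{lem:score})}

\begin{proof}
Define $K\colon\R^{d_a}\to\mF$ by $Kv=\E_0[\ip vb\,\phi(x)]$, where $x=(c,b)$ is formed from a uniform pair of items. By \eqref{eq:phi},
\[
h(a,a')=K^\tp\phi(x),\qquad H=K^\tp K,\qquad\|v\|_H=\|Kv\|.
\]
In particular $H\succeq0$, and $\tr H=\|K\|_F^2\le(\E_0[\|b\|\,\|\phi(x)\|])^2\le6$. Below, let $\delta=z-\hat z$, so that $\|\delta\|\le2$.

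\emph{Part (a).} We have $|\ip{h(a,a')}v|=|\ip{\phi(x)}{Kv}|\le\sqrt6\,\|v\|_H$. The exponential weight in $g$ is at most $e$, and $e\sqrt6<7$.

\emph{Part (b).} Swapping $a$ and $a'$ fixes $c$ and negates $b$. Since $(\tilde c,\tilde b)$ and $(\tilde c,-\tilde b)$ have the same law, $h(a',a)=-h(a,a')$. Using $a=c+b$ and then this antisymmetry,
\[
Z(z)\,\E_{a\sim p_z}g(\hat z,a)
=\E_0\bigl[e^{\ip zc}e^{\ip\delta b}\,h(a,a')\bigr]
=\E_0\bigl[e^{\ip zc}\sinh(\ip\delta b)\,h(a,a')\bigr].
\]
Write $\sinh y=y\,e^{\ell(y)}$. Euler's products for $\sinh$ and $\sin$ show that, for $|y|<\pi$,
\[
\ell(y)=\sum_{n\ge1}\log\Bigl(1+\frac{y^2}{\pi^2n^2}\Bigr)=\sum_{j\ge1}\ell_jy^{2j},\qquad
\sum_{j\ge1}|\ell_j|\,y^{2j}=\log\frac y{\sin y}.
\]
Since $\|L_{(0,\delta)}\|_2\le2\kappa<\pi$, the operator
\[
X:=L_{(z,0)}+\sum_{j\ge1}\ell_j\,L_{(0,\delta)}^{2j}
\]
is well defined. By \eqref{eq:L}, each $\phi(x)$ is an eigenvector of $X$, with eigenvalue $\ip zc+\ell(\ip\delta b)$. Hence
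\[
\E_0\bigl[e^{\ip zc}\sinh(\ip\delta b)\,\phi(x)\bigr]=\E_0\bigl[\ip\delta b\,e^X\phi(x)\bigr]=e^XK\delta.
\]
Recalling that $h=K^\tp\phi$, we obtain the identity
\begin{equation}\label{eq:key}
\E_{a\sim p_z}\ip{g(\hat z,a)}\delta=\frac{\ip{e^XK\delta}{K\delta}}{Z(z)}.
\end{equation}

It remains to bound $\|X\|_2$. Write $(z,0)=\|z\|u$ and $(0,\delta)=\|\delta\|w$ with $u,w$ orthonormal. Let $\beta:=\log(2.2/\sin2.2)<1.01$. For any $f\in\mF$,
\[
\|Xf\|\le\|L_uf\|+\sum_{j\ge1}|\ell_j|\,2^{2j}\kappa^{2j-1}\|L_wf\|
=\|L_uf\|+\frac\beta\kappa\|L_wf\|\le\sqrt{\kappa^2+\beta^2}\,\|f\|,
\]
where the last step uses Cauchy--Schwarz and \eqref{eq:bessel}. As $1.1^2+1.01^2<1.5^2$, we get $\|X\|_2<1.5<\pi/2$. Now apply Lemma~\ref{lem:vn} to \eqref{eq:key}. Since $Z(z)\le e$ and $e^{-2.5}\cos(1.5)>1/200$, part (b) follows.

\emph{Part (c).} Call $G\colon\mA\to\R$ \emph{$\alpha$-representable} if some $f\in\mF$ with $\|f\|\le\alpha$ satisfies $G(a)=\ip f{\phi(x)}$ for all pairs $(a,a')$. Such a function obeys $|G|\le2.5\alpha$, and the constant $1$ is $1$-representable. We need three more facts.
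\begin{enumerate}
\item Let $v\in\B$. Then $\ip va=\ip{(v,v)}x$ and $\|L_{(v,v)}\|_2\le\sqrt2\kappa<1.6$. Replacing $f$ by $L_{(v,v)}^\tp f$ shows that $\ip vaG$ is $1.6\alpha$-representable. Replacing it by $\exp(L_{(v,v)}^\tp)f$ shows that $e^{\ip va}G$ is $5\alpha$-representable.
\item If $\E_0G=0$, then $\E_0[G(a)\ip\delta a]=2\E_0[G(a)\ip\delta b]=2\ip f{K\delta}$. This is at most $2\alpha\|\delta\|_H$ in absolute value.
\item Let $y=(y_j)_{j\ge0}$ be a unit vector in the feature space of $\varphi$. Write $a=Jx$, where $J(c,b)=c+b$ has norm $\sqrt2$. Then $\ip y{\varphi(a)}$ is represented by $f_j=\kappa^j(J^\tp)^{\otimes j}y_j/\sqrt{j!}$. It is $2$-representable, because $\max_j1.6^j/\sqrt{j!}<2$.
\end{enumerate}

Let $G$ be $\alpha$-representable. For $\tau\in[0,1]$, put $z_\tau=\hat z+\tau\delta\in\B$. Then
\[
\frac d{d\tau}\E_{p_{z_\tau}}G=\frac{\E_0[G_\tau(a)\ip\delta a]}{Z(z_\tau)},\qquad
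G_\tau(a):=e^{\ip{z_\tau}a}\bigl(G(a)-\E_{p_{z_\tau}}G\bigr).
\]
We have $\E_0G_\tau=0$, and $G_\tau$ is $17.5\alpha$-representable by the first fact. By the second, the derivative is at most $35e\,\alpha\|\delta\|_H\le100\alpha\|\delta\|_H$ in absolute value. So $|\E_{p_z}G-\E_{p_{\hat z}}G|\le100\alpha\|\delta\|_H$.

Finally, the first and third facts show that $\ip y{F(a)}$ is $16$-representable for every unit $y$. Taking the supremum over $y$ proves (c).
\end{proof}

\subsection{Model Estimation (Proposition~\ref{prop:model})}\label{app:model}

We use the standard elliptical potential bound. Suppose $\Lambda$ starts at $\lambda I$ and receives $n\le T$ updates $\Lambda^+=\Lambda+qq^\tp$ with $\|q\|\le1$. Each term $q^\tp(\Lambda^+)^{-1}q=1-\det\Lambda/\det\Lambda^+$ is at most $\log(\det\Lambda^+/\det\Lambda)$ and at most $1/\lambda$. Summing over the updates,
\begin{equation}\label{eq:ell}
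\sum q^\tp(\Lambda^+)^{-1}q\le\min\bigl\{d_q\log(1+T/\lambda),\ n/\lambda\bigr\}.
\end{equation}
Let $\E_t$ denote expectation given the past, $q_t$, and $m_t$.

\begin{proof}
Fix a round $t$ and let $m=m_t$. Write $(\hat\Psi,\Lambda)$ and $(\hat\Psi^+,\Lambda^+)$ for the state of model $m$ before and after the round. Abbreviate $\delta=\delta_{t,m}$ and $g=g(\hat z_{t,m},a_t)$. Both $\Psi_mq_t$ and $\hat z_{t,m}$ lie in $\B$.

The matrix $\Psi_m$ is feasible in \eqref{eq:omd}. First-order optimality and the three-point identity give
\[
400\ip g{(\Psi_m-\hat\Psi^+)q_t}\le\|\Psi_m-\hat\Psi\|_{H,\Lambda^+}^2-\|\Psi_m-\hat\Psi^+\|_{H,\Lambda^+}^2-\|\hat\Psi^+-\hat\Psi\|_{H,\Lambda^+}^2.
\]
By Lemma~\ref{lem:score}(a) and Cauchy--Schwarz,
\[
400\ip g{(\hat\Psi^+-\hat\Psi)q_t}\le\|\hat\Psi^+-\hat\Psi\|_{H,\Lambda^+}^2+1400^2\,q_t^\tp(\Lambda^+)^{-1}q_t.
\]
Add the two inequalities and use $\|\Psi_m-\hat\Psi\|_{H,\Lambda^+}^2=\|\Psi_m-\hat\Psi\|_{H,\Lambda}^2+\|\delta\|_H^2$:
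\begin{equation}\label{eq:step}
400\ip g\delta-\|\delta\|_H^2\le\|\Psi_m-\hat\Psi\|_{H,\Lambda}^2-\|\Psi_m-\hat\Psi^+\|_{H,\Lambda^+}^2+1400^2\,q_t^\tp(\Lambda^+)^{-1}q_t.
\end{equation}

Lemma~\ref{lem:score}(a,b) and \eqref{eq:tv} imply $\E_t\ip g\delta\ge\|\delta\|_H^2/200-49\epsilon\|\delta\|_H$. So the left side of \eqref{eq:step} has conditional expectation at least $\frac12\|\delta\|_H^2-\bigO(\epsilon^2)$.

Now sum over $t$. The potentials on the right telescope separately for each model, and each starts at $\lambda\tr(\Psi_m^\tp H\Psi_m)\le6\lambda$. Applying \eqref{eq:ell} to each model,
\[
\E\sum_t\|\delta_{t,m_t}\|_H^2=\bigO\Bigl(M\lambda+\min\bigl\{Md_q\log(1+T/\lambda),\ T/\lambda\bigr\}+\epsilon^2T\Bigr).
\]
For the default $\lambda$, this is $\bigO(\mE+\epsilon^2T)$.
\end{proof}

Suppose \eqref{eq:omd} is solved only to within $T^{-3}$ of its optimal value. The computed point is then within $\sqrt{2T^{-3}}$ of an exact minimizer in $\|\cdot\|_{H,\Lambda^+}$. The feasible set has diameter $\bigO(\sqrt T)$ in this seminorm. So \eqref{eq:step} changes by $\bigO(1/T)$ per round, and the proposition is unaffected.

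\subsection{Reward Estimation (Proposition~\ref{prop:reward})}

\begin{proof}
We rewrite \eqref{eq:Rhat} as a vector-valued regression whose input dimension is only $d_q$. Put $\hat z_t=\hat z_{t,m_t}$, and define
\[
y_t:=r_t\,Z(\hat z_t)\,e^{-\ip{\hat z_t}{a_t}}\varphi(a_t),\qquad
\hat y_t:=\sum_{\tau<t}(q_t^\tp V_t^{-1}q_\tau)\,y_\tau,\qquad
\Theta q:=\E_0\bigl[\ip{\Psi^*q}a\,\varphi(a)\bigr].
\]
Let $D_t:=\|\hat y_t-\Theta q_t\|$. Since $\|\varphi\|\le\sqrt e$ on $\B$, we have $\|\Theta\|_F\le\sqrt e$. Since $\E_tr_t^2\le5$, we have $\E_t\|y_t\|^2\le5e^5$.

\emph{Pointwise error.} The identity $\ip{\varphi(z)}{\varphi(a)}=e^{\ip za}$ gives
\[
\frac{\ip{\varphi(\hat z_{t,m})}{\hat y_t}}{Z(\hat z_{t,m})}=\hat R_t(m),\qquad
\frac{\ip{\varphi(\hat z_{t,m})}{\Theta q_t}}{Z(\hat z_{t,m})}=\E_{a\sim p_{\hat z_{t,m}}}\ip{\Psi^*q_t}a.
\]
These two numbers differ by at most $e^{3/2}D_t$. By \eqref{eq:tv} and \eqref{eq:mean}, the second is within $1600\|\delta_{t,m}\|_H+8\epsilon$ of $R_m(q_t)$. This proves the first claim.

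\emph{Bias of the responses.} Let $\bar y_t=\E_ty_t$, and let $F$ be as in Lemma~\ref{lem:score}(c) with $\theta=\Psi^*q_t$ and $w=-\hat z_t$. Then $\Theta q_t=Z(\hat z_t)\E_{p_{\hat z_t}}F$ exactly. By \eqref{eq:tv} and $|\nu|\le\epsilon$, the vector $\bar y_t$ is within $\bigO(\epsilon)$ of $Z(\hat z_t)\E_{p_z}F$, where $z=\Psi_{m_t}q_t$. Lemma~\ref{lem:score}(c) therefore gives
\begin{equation}\label{eq:bias}
\|\bar y_t-\Theta q_t\|=\bigO\bigl(\|\delta_{t,m_t}\|_H+\epsilon\bigr).
\end{equation}

\emph{Regression error.} The vector $\hat y_t$ is the forecast of \citet{vovk} and \citet{aw}, and we include the short proof of their bound. Let $S_t=\sum_{\tau\le t}y_\tau q_\tau^\tp$ and
\[
U_t:=\tr(S_tV_t^{-1}S_t^\tp)=\max_{\Theta'}\bigl\{2\ip{\Theta'}{S_t}_F-\tr(\Theta'V_t\Theta'^\tp)\bigr\}.
\]
Choosing $\Theta'=S_{t-1}V_t^{-1}$ in the formula for $U_{t-1}$ gives $U_{t-1}\ge\tr(S_{t-1}V_t^{-1}S_{t-1}^\tp)+\|\hat y_t\|^2$. Expanding $S_t$ then yields
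\[
U_t\le U_{t-1}-\|\hat y_t\|^2+2\ip{y_t}{\hat y_t}+\|y_t\|^2\,q_t^\tp V_t^{-1}q_t.
\]
Sum over $t$, and bound $U_T$ from below by choosing $\Theta'=\Theta$. This gives
\[
\sum_t\|\hat y_t-y_t\|^2\le\sum_t\|\Theta q_t-y_t\|^2+\lambda\|\Theta\|_F^2+\sum_t\|y_t\|^2\,q_t^\tp V_t^{-1}q_t.
\]
On taking expectations, the conditional variances of $y_t$ cancel between the first two sums. Thus
\[
\E\sum_t\|\hat y_t-\bar y_t\|^2\le\E\sum_t\|\Theta q_t-\bar y_t\|^2+e\lambda+5e^5\,\E\sum_tq_t^\tp V_t^{-1}q_t.
\]
The second claim now follows from \eqref{eq:ell}, \eqref{eq:bias}, and $D_t^2\le2\|\hat y_t-\bar y_t\|^2+2\|\bar y_t-\Theta q_t\|^2$.
\end{proof}

This proof uses only that each $\hat z_{t,m}\in\B$ is determined before $a_t$ is drawn. It therefore also covers the variant with known kernels.

\subsection{Contextual Regret Bound of PSR (Theorem~\ref{thm:main})}

\begin{proof}
We first recall the one-round calculation of \citet{squarecb}. Fix $t$, and let $m^*$ maximize $R_m(q_t)$. Put $\varepsilon_m=R_m(q_t)-\hat R_t(m)$ and $\Delta_m=\hat R_t(m_t^\circ)-\hat R_t(m)$. The conditional regret of the round equals
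\[
\sum_m\pi_t(m)\Delta_m+(\varepsilon_{m^*}-\Delta_{m^*})-\sum_m\pi_t(m)\varepsilon_m.
\]
The first sum is at most $M/\gamma$. For every $m$, including $m_t^\circ$, we have $1/\pi_t(m)\le M+\gamma\Delta_m$. By the AM--GM inequality,
\[
\varepsilon_{m^*}-\Delta_{m^*}\le\frac M\gamma+\frac\gamma4\pi_t(m^*)\varepsilon_{m^*}^2,\qquad
-\sum_m\pi_t(m)\varepsilon_m\le\frac1\gamma+\frac\gamma4\sum_m\pi_t(m)\varepsilon_m^2.
\]
Summing over rounds and taking expectations,
\[
\mR_T\le\frac{3MT}\gamma+\frac\gamma2\,\E\sum_t\bigl(\hat R_t(m_t)-R_{m_t}(q_t)\bigr)^2.
\]
By Propositions~\ref{prop:model} and~\ref{prop:reward}, the last expectation is $\bigO(\mE+\epsilon^2T)$. The stated $\gamma$ gives $\mR_T=\bigO(\sqrt{MT\mE}+\epsilon\sqrt M\,T)$, which is the first claim by \eqref{eq:E}.

With known kernels, every $\delta_{t,m}$ is zero. Selecting $m_t^\circ$ then costs at most $2\max_m|\varepsilon_m|=\bigO(D_t+\epsilon)$ in round $t$. For the better of $\lambda\in\{1,\sqrt T\}$, Proposition~\ref{prop:reward} gives $\E\sum_tD_t^2=\bigO(\min\{d_q\log T,\sqrt T\}+\epsilon^2T)$. The second claim follows from Cauchy--Schwarz.
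\end{proof}

\end{document}
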